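\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Htwo}{\mathbb{H}^2}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Sharp resolution for walks with jumps]{Walks with jumps: the sharp resolution for separating endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ``walk with jumps'', in the sense of DeBlois, Einstein and Victor, encodes a spike train as a path in $\Htwo$ that moves at speed $s$ and, at each spike, jumps a distance $\ell$ at an angle $\theta\in(0,\pi)$. Suppose that consecutive jumps are at least $R$ apart in time. How much must the jump times of two walks of equal duration differ to force distinct endpoints? For every $R>0$ and every $\theta$ with $\cos\theta\ge-\tanh(\ell/4)$, we find the optimal duration-independent resolution in closed form. It has order $e^{-sR}$ as $R\to\infty$. The earlier criterion, for $\theta=\pi/2$, has order $e^{-sR/2}$, and as stated in its preprint it fails when $\ell$ and $sR$ are both small. Our formula is optimal for every $\theta$ if the final direction is recorded along with the endpoint. For endpoints alone and the remaining angles we find the optimal resolution when $R$ is large. On an explicit interval of obtuse angles it is given by a different formula.
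\end{abstract}

\maketitle

\section{Introduction}

This paper studies how finely the endpoint of a \textit{walk with jumps} records the times at which the walk jumped. These walks were introduced by DeBlois, Einstein and Victor \cite{DEV} to model the activity of a neuron, with one jump for each spike. Their main theorem says that, for right-angled jumps, a refractory period together with a limit on temporal resolution prevents two walks from ending at the same point. Here we determine the resolution that is actually needed, and we allow other jump angles. We begin with the definitions, which are those of \cite{DEV} for walks without bursts.

\begin{definition}
Fix as \textbf{initial data} a point $o\in\Htwo$, a unit vector $\bv$ at $o$, a speed $s>0$, a jump angle $\theta\in(0,\pi)$ and a jump length $\ell>0$. The \textbf{walk with jumps} of duration $T$ with jump times $0\le t_1<\dots<t_n\le T$ leaves $o$ in the direction $\bv$ and moves geodesically at speed $s$. At each time $t_k$ it turns counterclockwise by $\theta$, instantly advances a distance $\ell$, and turns back by $\theta$. Its position and heading at time $T$ are its \textbf{endpoint} and \textbf{endvector}. Its \textbf{path} is the broken geodesic that it traces out, jumps included.
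\end{definition}

Negative jump angles reduce to positive ones by a reflection. Walks that we compare always share their initial data.

\begin{definition}
A walk is \textbf{$R$-refractory}, for $R>0$, if $t_{k+1}-t_k\ge R$ for all $k$. Two walks of the same duration, with jump times $(t_1,\dots,t_m)$ and $(t'_1,\dots,t'_n)$, are \textbf{distinct to resolution $\epsilon$} if these sequences are different and, for each $k\le\min\{m,n\}$, either $t_k=t_k'$ or $|t_k-t_k'|>\epsilon$. Given the initial data and $R$, we say that $\epsilon>0$ \textbf{separates endpoints} if, for every $T$, any two $R$-refractory walks of duration $T$ that are distinct to resolution $\epsilon$ have different endpoints.
\end{definition}

In this language, Theorem 1.6 of \cite{DEV} asserts that when $\theta=\pi/2$, the resolution
\begin{equation}\label{old}
\epsilon_0=\frac1s\cosh^{-1}\left(\frac{\cosh(sR)+1}{\cosh(sR)-\tanh^2\ell}\right)
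\end{equation}
separates endpoints. To state our results, put
\begin{equation}\label{abc}
a=\cosh\tfrac\ell2-\cos\theta\sinh\tfrac\ell2,\qquad b=\sin\theta\sinh\tfrac\ell2,\qquad c=\cosh\tfrac\ell2+\cos\theta\sinh\tfrac\ell2 .
\end{equation}
These numbers are positive and satisfy $ac-b^2=1$. Define $L>0$ and $\epsilon_*>0$ by
\begin{equation}\label{new}
2\cosh\frac L2=ae^{-sR/2}+ce^{sR/2},\qquad
\epsilon_*=-\frac1s\ln\left(1-\frac{e^{-(L+sR)/2}}{c}\right).
\end{equation}
Geometrically, $L$ is the translation length of one period of the walk that jumps as often as the refractory condition allows. As $R\to\infty$ we have $s\epsilon_*\sim c^{-2}e^{-sR}$.

\begin{theorem}\label{main}
Let $s,\ell,R>0$ and $\theta\in(0,\pi)$.
\begin{enumerate}
\item If $0<\epsilon<\epsilon_*$, then for every sufficiently large $T$ there are two $R$-refractory walks of duration $T$, distinct to resolution $\epsilon$, with the same number of jumps, the same endpoint and the same endvector.
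\item Two $R$-refractory walks of the same duration that are distinct to resolution $\epsilon_*$ have different endpoint-endvector pairs.
\item If $\cos\theta\ge-\tanh(\ell/4)$, and in particular if $\theta\le\pi/2$, then $\epsilon$ separates endpoints if and only if $\epsilon\ge\epsilon_*$.
\end{enumerate}
\end{theorem}

Section \ref{S: same} sets up coordinates and constructs the walks of part (1). Section \ref{S: consequences} shows that a refractory walk stays close to a certain half-plane, and computes its endpoint. In Section \ref{S: criterion} we use these facts to prove parts (2) and (3). We also show there that, for the angles in (3) and any resolution greater than $\epsilon_*$, the distance between the endpoints is bounded below by a linear function of the time since the walks diverged (Proposition \ref{distance}). For $\theta\le\pi/2$ and resolution $2\epsilon_*$, the two paths never meet again (Proposition \ref{paths}).

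The bound on $\theta$ in part (3) cannot be lowered. Beyond it a jump can set a walk back, which allows new coincidences. Section \ref{S: obtuse} analyzes these for long refractory periods.

\begin{theorem}\label{obtuse}
Suppose $\cos\theta<-\tanh(\ell/4)$. There is $R_0=R_0(\theta,\ell)$ such that the following hold when $sR\ge R_0$.
\begin{enumerate}
\item If $\cos\theta<-\tanh(\ell/2)$, then $\epsilon$ separates endpoints if and only if $\epsilon\ge\epsilon_*$.
\item If $\cos\theta\ge-\tanh(\ell/2)$, then $\epsilon$ separates endpoints if and only if $\epsilon\ge\epsilon_\dagger$, where
\[
\epsilon_\dagger=\frac1s\sinh^{-1}\left(\sinh\frac{sR}2+\frac{a-c}{4b^2\cosh(L/2)}\right)-\frac R2 .
\]
In this case $\epsilon_\dagger/\epsilon_*\to1+(1-c^2)/b^2\in(1,2]$ as $R\to\infty$.
\end{enumerate}
\end{theorem}

Section \ref{S: questions} lists some questions that remain, including the case $sR<R_0$ of this theorem.

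\subsection{Comparison with earlier work}\label{S: comparison}
Our statements about \cite{DEV} refer to its arXiv text of June 2024, which we have not been able to compare with the journal version.

Take $\theta=\pi/2$. As $R\to\infty$,
\[
s\epsilon_0\sim2\sqrt{1+\tanh^2\ell}\;e^{-sR/2},\qquad\text{whereas}\qquad s\epsilon_*\sim\frac{e^{-sR}}{\cosh^2(\ell/2)} .
\]
For instance, if $s=\ell=1$ and $R=5$ then $\epsilon_0\approx0.207$ and $\epsilon_*\approx0.0053$. For every $\ell$ we have $2\epsilon_*<\epsilon_0$ once $sR\ge\ln3$ (Remark \ref{R: compare}). In that range Proposition \ref{paths} therefore also strengthens the statement about paths in \cite[Theorem 5.4]{DEV}. As $R\to0$, the formula for $\epsilon_*$ becomes $\sinh(s\epsilon_*)\sinh\ell=1$. This is the criterion of \cite[Proposition 1.10]{DEV}, which assumes no refractory period.

For small parameters Theorem \ref{main} corrects the earlier statement. As $\ell$ and $sR$ tend to $0$, $s\epsilon_0$ tends to $\cosh^{-1}2$ while $s\epsilon_*\to\infty$. When $s=1$ and $\ell=R=1/10$, for example, $\epsilon_0\approx1.33$ and $\epsilon_*\approx2.16$. By part (1), $\epsilon_0$ does not separate endpoints there. The proof of \cite[Lemma 5.3]{DEV} uses the inequality $\sinh^2(s\epsilon_0)(\cosh^2(sR)\cosh^2\ell-1)\ge1$, which fails in this regime.

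We take from \cite{DEV} the description of walks by words in isometries, and the idea of confining a walk's future by half-planes. The devices of doubling a pair of walks and then concatenating them in both orders, used for part (1), are those of \cite[Propositions 3.4 and 3.5]{DEV}. Invariant intervals at infinity are a standard tool for semigroups of M\"obius transformations; see \cite{ABY,JS}. Part (2) is a ping-pong argument of this kind. Part (3) needs more, since paths can still cross at resolution $\epsilon_*$ (Remark \ref{R: cross}). We show that the two walks cannot reach such a crossing at the same time.

\section{Walks with a common endpoint below the threshold}\label{S: same}

In this section we identify $\epsilon_*$ in terms of the walk that jumps as often as possible. We then use that walk to catch up with one that jumps once and then waits.

\subsection{Matrices and normalizations}
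From now on we rescale time so that $s=1$, and we write $\rho=e^{-R}$. We use the upper half-plane model, with distance $d$, and take $o=i$ with $\bv$ pointing down the imaginary axis $\gamma$. The matrices
\[
g_t=\begin{pmatrix}e^{-t/2}&0\\0&e^{t/2}\end{pmatrix},\qquad
f=\begin{pmatrix}a&b\\b&c\end{pmatrix}=\exp\left(\frac\ell2\begin{pmatrix}-\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}\right)
\]
act as follows. The map $g_t(z)=e^{-t}z$ translates by $t$ along $\gamma$, and $f$ translates by $\ell$ along the geodesic leaving $i$ at angle $\theta$ from $\bv$. The \emph{word} of a walk is
\[
w=g_{t_1}fg_{t_2-t_1}f\cdots fg_{T-t_n}.
\]
By \cite[Lemma 2.7]{DEV}, the walk's endpoint and endvector are $w(i)$ and $w_*(\bv)$. Together they determine $w$ as an isometry. We note that
\begin{equation}\label{angles}
c\ge1\iff\cos\theta\ge-\tanh\tfrac\ell4,\qquad b^2+c^2\ge1\iff\cos\theta\ge-\tanh\tfrac\ell2,
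\end{equation}
the second because $b^2+c^2=\cosh\ell+\cos\theta\sinh\ell$.

Let $H=\{z\in\Htwo:\re z\ge0\}$. Each $g_t$ preserves $H$. The map $f$ carries $[0,\infty]$ increasingly onto $[b/c,a/b]$, so $fH\subset H$ is the half-disk with this diameter. It is bounded by $f\gamma$, and $\re z>b/c$ on it.

\subsection{The periodic walk}
Let $h=fg_R$, and define
\[
Q(z)=b\rho|z|^2+(c-a\rho)\re z-b,\qquad P=\{z\in\Htwo:Q(z)\le0\}.
\]

\begin{lemma}\label{periodic}
The map $h$ has a unique positive fixed point, namely $\xi=(b/c)e^{\epsilon_*}$, and $h^n(0)$ increases to $\xi$. The set $P$ is a half-disk whose diameter has right endpoint $\xi$. For $r\ge R$, the map $fg_r$ carries $P$ into itself and $[0,\xi)$ into $[b/c,\xi)$.
\end{lemma}

\begin{proof}
We have $h(z)=(a\rho z+b)/(b\rho z+c)$, so the fixed points of $h$ are the real zeros of $Q$. One is negative and one is positive, and $P$ is the half-disk that they span. Since $c+a\rho=2\sqrt\rho\cosh(L/2)$, the discriminant is
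\begin{equation}\label{disc}
(c-a\rho)^2+4b^2\rho=(c+a\rho)^2-4\rho=4\rho\sinh^2(L/2).
\end{equation}
Hence the positive zero is
\[
\xi=\frac{2b}{c-a\rho+2\sqrt\rho\sinh(L/2)}=\frac{b}{c-e^{-(L+R)/2}}=\frac bc\,e^{\epsilon_*}.
\]
On $[0,\xi)$ the map $h$ is increasing and satisfies $h(x)>x$, and $h(0)=b/c$. This gives the claim about $h^n(0)$, and shows that $h[0,\xi)=[b/c,\xi)$. Also $hP=P$. Finally, $fg_r=hg_{r-R}$, and $g_{r-R}$ is a Euclidean contraction toward $0$, which maps each of $P$ and $[0,\xi)$ into itself.
\end{proof}

\subsection{Catching up}

\begin{proof}[Proof of Theorem \ref{main}(1)]
For $n\ge2$ let $W=h^{n-1}f=fg_Rf\cdots g_Rf$. This is a symmetric matrix, and $W(0)=h^n(0)$. By Lemma \ref{periodic} we may fix $n$ so that $\delta_0=\ln(cW(0)/b)$ exceeds $\epsilon$. Since $W(0)<W(\infty)\le a/b$, for $\delta$ slightly larger than $\delta_0$ we have
\[
e^{-\delta}W(0)<b/c<e^{-\delta}W(\infty)<a/b .
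\]
So the geodesics $f\gamma$ and $g_\delta W\gamma$ cross, at a point
\[
fg_u(i)=g_\delta Wg_v(i).
\]
When $\delta=\delta_0$ the two closed semicircles meet only at $b/c=f(0)=g_{\delta_0}W(0)$. Thus as $\delta$ decreases to $\delta_0$ the crossing point tends to $b/c$, and $u,v\to\infty$. Fix $\delta>\delta_0$ with $2u>2\delta+R$ and $2v\ge R$.

If $X,Y\in\operatorname{SL}_2(\mathbb R)$ satisfy $X(i)=Y(i)$, then $X^{-1}Y\in\operatorname{SO}(2)$, so $XX^{\mathsf T}=YY^{\mathsf T}$. Therefore the words
\[
U=fg_{2u}f\qquad\text{and}\qquad V=g_\delta Wg_{2v}Wg_\delta
\]
are equal as matrices. Both are words of $R$-refractory walks. Let $S$ be the duration of the second walk and $x_1<\dots<x_{2n}$ its jump times. Then $x_1=\delta$, $x_2=\delta+R$, $x_{2n-1}=S-\delta-R$ and $x_{2n}=S-\delta$.

Given $T\ge2u+2S$, put $K=T-2u-S\ge S$. The words $Ug_KV$ and $Vg_KU$ are equal as matrices, so their walks share an endpoint and endvector. These walks are $R$-refractory of duration $T$, with jump times
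\[
(0,\ 2u,\ 2u+K+x_1,\ \dots,\ 2u+K+x_{2n})\quad\text{and}\quad(x_1,\ \dots,\ x_{2n},\ T-2u,\ T).
\]
The first entries differ by $\delta$, as do the last. The second entries differ by $2u-\delta-R>\delta$, as do the second-to-last. In every other position the first sequence has an entry greater than $S+\delta$ and the second has one less than $S$. Since $\delta>\epsilon$, the walks are distinct to resolution $\epsilon$.
\end{proof}

\section{Consequences of the refractory period}\label{S: consequences}

We now turn to constraints on where a refractory walk can end. We consider a single walk first, and then a pair.

\subsection{Locating the endpoint}
The first lemma says that the future of a walk, after its first jump, stays near a half-plane.

\begin{lemma}\label{trap}
Let $w$ be the word of an $R$-refractory walk whose first jump is at time $t_1$. Then
\[
e^{-t_1}\frac bc\le w(0)<e^{-t_1}\xi\qquad\text{and}\qquad \sinh d\big(w(i),g_{t_1}P\big)\le b\,\frac{\sinh(R/2)}{\sinh(L/2)} .
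\]
\end{lemma}

\begin{proof}
Write $w=g_{t_1}w_1hg_{v-R}$, where $v=T-t_n\ge0$ and $w_1$ is a possibly empty product of maps $fg_r$ with $r\ge R$. The bounds on $w(0)$ follow from Lemma \ref{periodic}. That lemma also gives $w_1hP\subset P$, so
\[
d\big(w(i),g_{t_1}P\big)\le d(iy,P),\qquad\text{where }y=e^{R-v}\le1/\rho .
\]
The distance from $z$ to the geodesic with Euclidean center $x_0$ and radius $r_0$ has hyperbolic sine $\big||z-x_0|^2-r_0^2\big|/(2r_0\im z)$. By \eqref{disc}, for $z\notin P$ this gives
\[
\sinh d(z,P)=\frac{Q(z)}{2\sqrt\rho\,\sinh(L/2)\,\im z}.
\]
It remains to note that $Q(iy)/y=b(\rho y-1/y)\le b(1-\rho)=2b\sqrt\rho\sinh(R/2)$.
\end{proof}

\begin{lemma}\label{coords}
For an $R$-refractory walk with word $w$, duration $T$ and jump times $t_1,\dots,t_n$, where $n\ge1$, define $\kappa_1=0$, $\kappa_{k+1}=e^{-(t_{k+1}-t_k)}f(\kappa_k)$ and
\[
\sigma=e^{-(T-t_n)},\qquad\tau=\sigma f(\kappa_n),\qquad J=(1+\tau^2)\prod_{k=1}^n(c+b\kappa_k)^2 .
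\]
Then $b/c\le f(\kappa_k)<\xi$ and $0\le\kappa_k\le\rho a/b$ for all $k$. Moreover $w_{22}\ge c^ne^{T/2}$, and
\begin{equation}\label{reim}
\im w(i)=e^{-T}/J,\qquad\re w(i)=w(0)+\tau\im w(i).
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $f(\kappa_k)$ follow by induction from Lemma \ref{periodic}, and those on $\kappa_k$ from $f\le a/b$ on $[0,\infty)$. For row vectors we have
\[
(\kappa,1)f=(c+b\kappa)\,(f(\kappa),1),\qquad(\kappa,1)g_r=e^{r/2}(e^{-r}\kappa,1).
\]
So the bottom row of $w$ is $e^{T/2}\prod_k(c+b\kappa_k)\cdot(\tau,1)$. Now use the identity
\[
w(i)=w(0)+\frac{w_{21}/w_{22}+i}{w_{21}^2+w_{22}^2},
\]
which holds for any $w\in\operatorname{SL}_2(\mathbb R)$ with $w_{22}\ne0$.
\end{proof}

\subsection{Leaders and trailers}

\begin{definition}\label{lag}
For two different walks of the same duration, the \textbf{branch time} $t_*$ is the first time at which one of them jumps and the other does not. The one that jumps is the \textbf{leader} and the other is the \textbf{trailer}. The \textbf{lag} $\delta$ is the time from $t_*$ to the trailer's next jump, or $\infty$ if there is none.
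\end{definition}

When the lag is finite, the two jumps that define it have the same index. Walks that are distinct to resolution $\epsilon$ therefore have lag $\delta>\epsilon$.

The two words have a common prefix recording the motion up to the branch time. Cancelling it moves what remains of both walks by the same isometry. \emph{We therefore assume from now on that $t_*=0$}, allowing $T=0$. We write $w$ for the leader's word and $m\ge1$ for its number of jumps, and $w'$ and $n\ge0$ for the trailer's. Primes mark the trailer's other quantities. Both walks are $R$-refractory, so Lemma \ref{trap} gives
\begin{equation}\label{gap}
w(0)\ge b/c,\qquad w'(0)\le(b/c)\,e^{\epsilon_*-\delta},
\end{equation}
where the second inequality is strict if $\delta<\infty$.

The leader ends in $fH$. The trailer ends on $\gamma$ if $\delta=\infty$, and in $g_\delta fH$ otherwise. So if the endpoints coincide, then $n\ge1$ and
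\begin{equation}\label{crude}
e^\delta<ac/b^2 .
\end{equation}

The next two lemmas constrain such a coincidence according to the number of the leader's jumps.

\begin{lemma}\label{one jump}
If the endpoints coincide and $m=1$, then $n\ge2$ and $c<1$.
\end{lemma}

\begin{proof}
By \eqref{reim}, $J=J'$. For the leader, $J=c^2\big(1+(e^{-T}b/c)^2\big)$. The trailer's last jump occurs at a positive time, so $\tau'>e^{-T}b/c$. Hence $J'>c^{2(n-1)}J$, which forces $c^{2(n-1)}<1$.
\end{proof}

\begin{lemma}\label{two jumps}
Suppose the endpoints coincide, $\delta\ge\epsilon_*$ and $m\ge2$. Write $w=fg_rfw_2$, where $r$ is the time of the leader's second jump, and let $\zeta=w_2(i)$. Then
\[
a|\zeta|+\frac c{|\zeta|}\le\frac{\sinh(R/2)}{\sinh(L/2)} .
\]
\end{lemma}

\begin{proof}
Let $z\in fH$ be the common endpoint. The half-disk $g_\delta P$ is disjoint from $fH$, because $e^{-\delta}\xi\le b/c$. Any arc from $z$ to $g_\delta P$ thus meets $f\gamma$, so $d(z,f\gamma)\le d(z,g_\delta P)$. We also have $d(z,f\gamma)=d(f(\zeta),\gamma)$. Since $\zeta\in H$,
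\[
\sinh d(f(\zeta),\gamma)=\frac{\re f(\zeta)}{\im f(\zeta)}=\frac{ab|\zeta|^2+(ac+b^2)\re\zeta+bc}{\im\zeta}\ge b\left(a|\zeta|+\frac c{|\zeta|}\right).
\]
Now apply Lemma \ref{trap} to the trailer.
\end{proof}

\section{A sharp criterion for separate endpoints}\label{S: criterion}

In this section we finish the proof of the main theorem, and then give versions of it for distances and for paths.

\begin{proof}[Proof of Theorem \ref{main}(2) and (3)]
Walks that are distinct to resolution $\epsilon_*$ have lag $\delta>\epsilon_*$. By \eqref{gap}, $w(0)\ne w'(0)$. So $w$ and $w'$ are different isometries, which proves (2).

For (3), we have $c\ge1$ by \eqref{angles}. Then $L>R$, because
\[
2\cosh\tfrac L2-2\cosh\tfrac R2=(c-1)e^{R/2}+(a-1)e^{-R/2}\ge(a+c-2)e^{-R/2}>0 .
\]
Suppose the endpoints coincide. Lemma \ref{one jump} excludes $m=1$. If $m\ge2$, then the right side of the inequality in Lemma \ref{two jumps} is less than $1$, while its left side is at least $2\sqrt{ac}>2$. This contradiction shows that $\epsilon_*$ separates endpoints, and hence so does every larger $\epsilon$. By (1), no smaller one does.
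\end{proof}

We state the next two results in the original units and for an arbitrary branch time.

\begin{proposition}\label{distance}
Suppose $\cos\theta\ge-\tanh(\ell/4)$. If two $R$-refractory walks of duration $T$ have branch time $t_*$ and lag $\delta>\epsilon_*$, then the distance between their endpoints is at least
\[
2s(T-t_*)+2\ln\left(b\,\big(1-e^{-s(\delta-\epsilon_*)}\big)\right).
\]
\end{proposition}

\begin{proof}
Normalize as before. The singular values of $w^{-1}w'$ are $e^{\pm D/2}$, where $D=d(w(i),w'(i))$. So $e^{D/2}$ bounds each entry of this matrix. By Lemma \ref{coords} and \eqref{gap},
\[
e^{D/2}\ge\big|(w^{-1}w')_{12}\big|=w_{22}w'_{22}\,\big(w(0)-w'(0)\big)\ge c^{m+n-1}e^T\,b\,\big(1-e^{\epsilon_*-\delta}\big).
\]
The result follows since $c\ge1$ and $m\ge1$.
\end{proof}

\begin{proposition}\label{paths}
Suppose $\theta\le\pi/2$. If two $R$-refractory walks of the same duration have lag $\delta\ge2\epsilon_*$, then their paths intersect only in the initial arc that they share up to the branch time.
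\end{proposition}

\begin{proof}
After normalizing, we must show that the paths meet only at $i$. The leader's first jump lies on the axis of $f$. This axis bounds a half-disk $F$ with $0$ interior to its diameter, since the fixed points of $f$ have product $-1$. We have $fF=F$, and $g_tF$ lies in the interior of $F$ for $t>0$. So every path lies in $F$, and the trailer's path lies in the interior of $F$ except for the point $i$. The rest of the leader's path lies in $fH$. It therefore suffices to show that the trailer's path avoids $fH$.

Let $q_k$ be the trailer's position just after its $k$th jump. We claim that $q_k\notin fH$. The hypothesis on $\theta$ gives $c\ge a$, and hence $c^2\ge1+b^2$.

For $k=1$ we have $q_1=e^{-\delta}f(i)$. The power of the point $0$ with respect to the circle containing $f\gamma$ is $a/c$. So the ray $\{\lambda f(i):\lambda>0\}$ meets this circle at $\lambda=1$ and at
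\[
\lambda=\frac{a}{c\,|f(i)|^2}=\frac{a(b^2+c^2)}{c(a^2+b^2)}=1+\frac{c-a}{c(a^2+b^2)}\ge1 .
\]
Thus $q_1\notin fH$. For $k\ge2$, apply Lemmas \ref{trap} and \ref{coords} to the trailer stopped at its $k$th jump time, which is at least $\delta+R$. This gives $\re q_k<e^{-\delta}\xi(1+\rho c^{-4})$. On the other hand, since $c^4\ge c^2+b^2$,
\[
e^{\epsilon_*}>\frac cb\,h^2(0)=1+\frac{\rho}{c^2+b^2\rho}\ge1+\rho c^{-4}.
\]
So $\re q_k<e^{\epsilon_*-\delta}\xi\le b/c$, proving the claim.

After its $k$th jump the trailer walks along the geodesic ray from $q_k$ to an ideal point that lies in $(0,b/c)$, by Lemma \ref{trap}. The complement of $fH$ is an open half-plane, so it contains this ray. It also contains $\gamma$. It thus contains every segment along which the trailer walks and, by convexity, every segment along which it jumps.
\end{proof}

\begin{remark}\label{R: cross}
Proposition \ref{paths} is false with $\epsilon_*$ in place of $2\epsilon_*$. Let the leader jump only at time $0$, and let the trailer jump at the times $\delta+(k-1)R$, with $\delta=\epsilon_*$. Its $k$th jump runs from $g_\delta h^{k-1}(i)\in g_\delta P$ to $q_k=g_\delta h^k(i/\rho)$. As $Q(i/\rho)>0$, the $q_k$ lie on an equidistant curve outside $g_\delta P$, and they converge to $b/c$. This curve approaches $b/c$ from the right and is not vertical there, so $q_k$ is interior to $fH$ for large $k$. The $k$th jump then crosses $f\gamma$ near $b/c$, at a point of the leader's path if $T$ is large. The crossing persists when $\delta$ is increased slightly.
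\end{remark}

\begin{remark}\label{R: compare}
We check the inequality $2\epsilon_*<\epsilon_0$ stated in Section \ref{S: comparison}. For $\theta=\pi/2$ we have $c>1$ and $L>R$, so $\sinh\epsilon_*<e^{\epsilon_*}-1<\rho/(1-\rho)$. If $\rho\le1/3$, it follows from \eqref{old} that
\[
\cosh(2\epsilon_*)-1<\frac{2\rho^2}{(1-\rho)^2}\le\frac{2\rho}{1+\rho^2}=\frac1{\cosh R}<\cosh\epsilon_0-1 .
\]
\end{remark}

\section{The remaining obtuse angles}\label{S: obtuse}

In this section we prove Theorem \ref{obtuse}. By \eqref{angles} its hypothesis is that $c<1$, and then $a>1$. Its two cases are $b^2+c^2<1$ and $b^2+c^2\ge1$. Throughout, the constants implied by $O(\cdot)$ and the meaning of ``large $R$'' depend only on $\theta$ and $\ell$.

\subsection{One jump against two}
We first describe the coincidences that account for $\epsilon_\dagger$.

\begin{lemma}\label{one two}
For large $R$, if $(m,n)=(1,2)$ and the endpoints coincide, then $\delta\le\epsilon_\dagger$. If also $b^2+c^2\ge1$, then such a pair of walks exists with $\delta=\epsilon_\dagger$. Moreover,
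\begin{equation}\label{dagger}
\epsilon_\dagger=\frac{\rho}{c^2}\left(1+\frac{1-c^2}{b^2}\right)+O(\rho^2).
\end{equation}
\end{lemma}

\begin{proof}
The words are $w=fg_T$ and $w'=g_\delta fg_rfg_v$, where $r\ge R$, $v\ge0$ and $T=\delta+r+v$. Put $x=e^{-\delta}$, $\eta=e^{-r}$, $\sigma=e^{-v}$, and
\[
A=a^2\eta+b^2,\qquad B=b(a\eta+c),\qquad E=b^2\eta+c^2 .
\]
Multiplying out gives
\[
f^{-1}g_\delta fg_rf=\frac1{\sqrt{x\eta}}\begin{pmatrix}cxA-bB&cxB-bE\\aB-bxA&aE-bxB\end{pmatrix}.
\]
The endpoints coincide exactly when $w^{-1}w'\in\operatorname{SO}(2)$, that is, when its diagonal entries are equal and its off-diagonal entries are opposite. These two conditions read
\begin{align}
cxA-bB&=x\eta\,(aE-bxB),\label{diag}\\
bE-cxB&=x\eta\,\sigma^2(aB-bxA).\label{offdiag}
\end{align}
Using $ac=1+b^2$ we find $cA-a\eta E=(a-c)\eta+bB(1-\eta)$. So \eqref{diag} is equivalent to
\begin{equation}\label{xeq}
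\frac1x-x\eta=1-\eta+\frac{(a-c)\eta}{b^2(c+a\eta)}.
\end{equation}
After division by $2\sqrt\eta$ this becomes
\[
\sinh\left(\delta+\frac r2\right)=\sinh\frac r2+K(r),\qquad K(r)=\frac{a-c}{2b^2(ce^{r/2}+ae^{-r/2})}.
\]
Thus $\delta$ is the integral of $(1+t^2)^{-1/2}$ over the interval of length $K(r)$ with left endpoint $\sinh(r/2)$. For $e^r\ge a/c$ the length $K(r)$ decreases with $r$, and hence so does $\delta$. At $r=R$ we obtain $\delta=\epsilon_\dagger$. This proves the first assertion.

Now set $r=R$ and $\delta=\epsilon_\dagger$, so that $\eta=\rho$ and \eqref{diag} holds. From \eqref{xeq},
\[
x=1-\frac{a-c}{b^2c}\,\rho+O(\rho^2),
\]
which gives \eqref{dagger} because $c(a-c)=b^2+1-c^2$. Substituting, we get
\[
bE-cxB=\frac{1-c^2}{b}\,\rho+O(\rho^2),\qquad aB-bxA=b+O(\rho).
\]
Both quantities are positive for large $R$, so \eqref{offdiag} has a solution $\sigma>0$. For the corresponding real $v$ we have $w(i)=w'(i)$.

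It remains to check that $v\ge0$. Equating the imaginary parts of $w(i)$ and $w'(i)$ gives
\[
c^2+b^2x^2\rho^2\sigma^2=E^2+B^2\sigma^2 .
\]
Here $E>c^2$, and $B^2-b^2x^2\rho^2>b^2c^2$ since $a>1>x$. Hence $\sigma^2<(1-c^2)/b^2$, which is at most $1$ if $b^2+c^2\ge1$.
\end{proof}

\subsection{Excluding other coincidences}

\begin{proof}[Proof of Theorem \ref{obtuse}]
Let $R$ be large, and suppose that two $R$-refractory walks with lag $\delta>\epsilon_*$ have a common endpoint $z$. Then $J=J'$ by \eqref{reim}. By Lemma \ref{coords}, for any $R$-refractory walk with $j\ge1$ jumps we have $\tau=\sigma b/c+O(\rho)$ and
\begin{equation}\label{Jest}
c^{2j}\le J\le\big(c^2+O(\rho)\big)^{j-1}\big(b^2+c^2+O(\rho)\big).
\end{equation}

\smallskip\noindent\emph{Step 1: $m\le2$.} As $R\to\infty$, the right side of the inequality in Lemma \ref{two jumps} tends to $1/c$. So if $m\ge2$ then $|\zeta|\ge c^2/2$. If $m\ge3$, however, then $\zeta\in g_rfH$ for some $r\ge R$, and so $|\zeta|\le\rho a/b$. Hence $m\le2$. In particular $\im z\le c^{-4}e^{-T}$.

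\smallskip\noindent\emph{Step 2: $m\ne n$.} Lemma \ref{one jump} excludes $m=n=1$, so suppose $m=n=2$. Then $J=c^2(c^2+b^2\sigma^2)+O(\rho)$, and likewise for $J'$. It follows that $\sigma^2-\sigma'^2=O(\rho)$, so $\tau-\tau'=O(\sqrt\rho)$. By \eqref{reim},
\[
w(0)-w'(0)=(\tau'-\tau)\im z=O\big(\sqrt\rho\,e^{-T}\big).
\]
On the other hand, $w(0)=f(y)$ for some $y\in[e^{-T}b/c,\,b/c]$, and $w'(0)<f(0)$ by \eqref{gap}. Therefore
\[
w(0)-w'(0)>f(y)-f(0)=\frac{y}{c(c+by)}\ge\frac{b\,e^{-T}}{c(b^2+c^2)} .
\]
For large $R$ these estimates are incompatible.

\smallskip\noindent\emph{Step 3: the case $b^2+c^2<1$.} Let $k=\min\{m,n\}\in\{1,2\}$. By \eqref{Jest}, the walk with fewer jumps has $J\ge c^{2k}$. Since $c^2+O(\rho)<1$, the other has
\[
J\le\big(c^2+O(\rho)\big)^k\big(b^2+c^2+O(\rho)\big)<c^{2k}.
\]
This is a contradiction, so $\epsilon_*$ separates endpoints. Together with Theorem \ref{main}(1), this proves (1).

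\smallskip\noindent\emph{Step 4: the case $b^2+c^2\ge1$.} Since $\epsilon_*=c^{-2}\rho+O(\rho^2)$, equation \eqref{dagger} gives the stated limit of $\epsilon_\dagger/\epsilon_*$. In particular $\epsilon_\dagger>\epsilon_*$. We claim that $\delta\le\epsilon_\dagger$. For $(m,n)=(1,2)$ this is Lemma \ref{one two}. By Steps 1 and 2, the remaining possibilities are $n\ge3$ and $(m,n)=(2,1)$. We have
\[
\tau'\im z=O\big(\sigma'e^{-T}\big).
\]
If $n\ge3$ then $T\ge2R$, so this is $O(\rho^2)$. If $(m,n)=(2,1)$ then $T\ge R$ and $\sigma'=e^{\delta-T}$, so by \eqref{crude} it is again $O(\rho^2)$. In either case \eqref{reim} and \eqref{gap} give
\[
\frac bc<\re z=w'(0)+\tau'\im z\le\frac bc\,e^{\epsilon_*-\delta}+O(\rho^2).
\]
Hence $\delta\le\epsilon_*+O(\rho^2)<\epsilon_\dagger$, proving the claim. Thus $\epsilon_\dagger$ separates endpoints. The pair constructed in Lemma \ref{one two} is distinct to resolution $\epsilon$ for every $\epsilon<\epsilon_\dagger$, so no smaller resolution does.
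\end{proof}

\section{Further Questions}\label{S: questions}

The results above leave the following questions open.
\begin{enumerate}
\item What is the least resolution that separates endpoints when $\cos\theta<-\tanh(\ell/4)$ and $R$ is small? By Theorem \ref{main}(1) and \eqref{crude}, it lies between $\epsilon_*$ and $s^{-1}\ln(1+b^{-2})$.
\item The walks of Theorem \ref{main}(1) may have long durations and many jumps. How much finer a resolution suffices when the duration or the number of jumps is bounded, as it is for a spike train observed over a short interval?
\item For $\theta\le\pi/2$, what is the least resolution at which paths cannot meet again? By Proposition \ref{paths} and Remark \ref{R: cross}, it lies in $(\epsilon_*,2\epsilon_*]$.
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{ABY}
A.~Avila, J.~Bochi, and J.-C. Yoccoz.
\newblock Uniformly hyperbolic finite-valued $\operatorname{SL}(2,\mathbb R)$-cocycles.
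\newblock {\em Comment. Math. Helv.}, 85:813--884, 2010.

\bibitem{DEV}
J.~DeBlois, E.~Einstein, and J.~D. Victor.
\newblock Walks with jumps: a neurobiologically motivated class of paths in the hyperbolic plane.
\newblock arXiv:2406.16765, June 2024. Journal version: {\em J. Math. Biol.}, 92(3):34, 2026.

\bibitem{JS}
M.~Jacques and I.~Short.
\newblock Semigroups of isometries of the hyperbolic plane.
\newblock arXiv:1609.00576.

\end{thebibliography}

\end{document}
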